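# One Number per Example: What Datamodels Are Worth for Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Datamodel Matching unlearns by predicting the retrained model's logits on a sample of examples and fine-tuning toward those predictions. Every logit needs its own datamodel, and every datamodel is inexact. We ask what has to be predicted, and how accurately. For regularized convex learning, we determine the minimax unlearning error up to universal constants, jointly in the sample size, dimension, forget fraction, condition number and datamodel error. Over a wide range of parameters, exact counterfactual losses cube the relative error achievable without them. Losses can be worth less than logits, but a different scalar is always worth as much as all the logits together. For a classifier, this scalar is the KL divergence between the trained and retrained predictions. The upper bounds use a simple matching algorithm that tolerates wrong targets, and the lower bounds hold for every algorithm.

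## 1 Introduction

An unlearning algorithm tries to reproduce the model that would have been trained without a given forget set. Fine-tuning methods have trouble knowing when to stop, since they do not know the loss each example would have after retraining [HST+24]. Georgiev et al. [GRP+24] call this the *missing targets* problem. Their Datamodel Matching (DMM) algorithm predicts the retrained logits on the forget set and a small sample of the retain set, then regresses onto those predictions.

The missing targets are losses, one number per example. DMM instead predicts every logit, which its authors identify as an obstacle when there are many classes. Their theory also assumes exact predictions. This raises a question:

> *Is one predicted number per example enough, and how accurate must it be?*

**This work.** We answer this question for regularized convex learning. Our main result, Theorem 1, gives matching upper and lower bounds with no logarithmic gaps. The upper bounds rest on two ideas.

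1. **Predict the divergence.** The forget set already reveals the gradient of the retain objective at the trained model. What remains unknown is how far each loss departs from its tangent. Predicting this one number is minimax equivalent to predicting all the logits.
2. **Trust the targets only partly.** We keep the training loss, add a small penalty for missing each target, and average over a Gibbs distribution. The penalty's weight controls how much a wrong target can hurt.

Earlier methods that use optimal per-example losses [GGL+25] or forget-set gradients [VLS+26] have error guarantees of order $1/m$ from $m$ examples. With exact targets, the optimal error eventually has order $d/m^2$ in dimension $d$. The closest precedent for this dimension dependence is recent work on online regret [Sak26a, Sak26b], discussed in Appendix A.

Section 2 sets up the problem and Section 3 states the minimax theorem. Section 4 gives the algorithm, and Section 5 explains the lower bound. Proofs are in Appendix B.

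## 2 Preliminaries

### 2.1 Machine unlearning

There are $n$ retain examples, indexed $1,\dots,n$, and a forget set $S_F$ of $k$ further examples, where $1\le k\le n$. Example $i$ has outputs $X_i\theta$ and loss $\ell_i(\theta)=\phi_i(X_i\theta)$. Here $\theta\in\mathbb R^d$, $\|X_i\|_{\rm op}\le1$, and $\phi_i$ is convex, $G$-Lipschitz and $L$-smooth. The number of outputs is arbitrary, so this covers softmax regression and, with $X_i=I$, general convex losses. Let

$$F(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta)+\frac\lambda2\|\theta\|^2 .$$

The retrained model $\theta_*$ minimizes $F$. The trained model $\theta_{\rm full}$ minimizes $F+\frac1n\sum_{i\in S_F}\ell_i$. We assume $L\ge\lambda>0$ and write

$$\kappa=\frac L\lambda,\qquad N=\frac nk,\qquad K=\min\{\kappa,N\},\qquad D=\frac{G}{\lambda N}.$$

The gradient $g=\nabla F(\theta_{\rm full})=-\frac1n\sum_{i\in S_F}\nabla\ell_i(\theta_{\rm full})$ can be computed from the forget set, and $\|g\|\le\lambda D$. By strong convexity,

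$$\|\theta_*-\theta_{\rm full}\|\le D,\qquad F(\theta_{\rm full})-F(\theta_*)\le\lambda D^2/2 .$$

We measure an unlearned model by

$$\operatorname{risk}(\hat\theta)=\frac{\mathbb E F(\hat\theta)-F(\theta_*)}{\lambda D^2}\ \ge\ \frac{\mathbb E\|\hat\theta-\theta_*\|^2}{2D^2}.$$

Doing nothing has risk at most $1/2$.

Small risk gives indistinguishability under output perturbation [NRS21]. Suppose both $\theta_*$ and $\hat\theta$ are released with added $\mathcal N(0,\tau^2I)$ noise. By convexity, the KL divergence between the releases is at most $\operatorname{risk}(\hat\theta)D^2/\tau^2$. By data processing, the same bound holds at every input for the KLoM score of [GRP+24].

### 2.2 Targets

Define the *divergence* of example $i$ by

$$b_i(\theta)=\ell_i(\theta)-\ell_i(\theta_{\rm full})-\langle\nabla\ell_i(\theta_{\rm full}),\theta-\theta_{\rm full}\rangle\ \ge 0 .$$

For softmax cross-entropy, $b_i(\theta)=\mathrm{KL}\big(p_{\theta_{\rm full}}(\cdot\mid x_i)\,\|\,p_\theta(\cdot\mid x_i)\big)$.

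**Definition 1 (Targets with error $\rho$).** We consider three kinds of prediction about the retrained model.

- *Loss targets* are numbers $t_i$ with $\frac1n\sum_{i\le n}|t_i-\ell_i(\theta_*)|\le\rho\lambda D^2$.
- *Divergence targets* are numbers $t_i$ with $\frac1n\sum_{i\le n}|t_i-b_i(\theta_*)|\le\rho\lambda D^2$.
- *Output targets* are vectors $z_i$ with $\frac1n\sum_{i\le n}\|z_i-X_i\theta_*\|\le\rho D/K$.

The errors are otherwise arbitrary and may be systematic. DMM uses output targets, and Oracle Matching is the case $\rho=0$. Having no targets is the case $\rho=\infty$.

**Definition 2 (Unlearner).** An *$m$-example unlearner* knows the problem parameters, $\rho$, $\theta_{\rm full}$, and the forget set with its exact targets. It may adaptively read at most $m$ entries of the retain set. Reading an entry reveals $X_i$, $\phi_i$ and the target. Its computation is unrestricted.

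## 3 The value of a target

**Theorem 1 (Proof in Appendices B.3 and B.4).** *Let $d\ge2$, $1\le m\le 2^{-13}n$ and $\rho\in[0,\infty]$. Put*

$$u=\frac{\Lambda\sqrt d}{m},\qquad \Lambda=\begin{cases}N&\text{for loss targets,}\\ K&\text{for output or divergence targets.}\end{cases}$$

*Up to universal constant factors, the minimax risk of $m$-example unlearners is*

$$R=\min\Big\{1,\ \frac\kappa m,\ \frac{N^2}m,\ u^2+\big(u\min\{\rho,1\}\big)^{2/3}\Big\}.$$

*The same holds for $\mathbb E\|\hat\theta-\theta_*\|^2/D^2$ in place of the risk.*

Equivalently, reaching a small risk $\varepsilon$ takes

$$m\asymp\min\Big\{\frac\kappa\varepsilon,\ \frac{N^2}\varepsilon,\ \Lambda\sqrt d\,\Big(\frac1{\varepsilon^{1/2}}+\frac{\min\{\rho,1\}}{\varepsilon^{3/2}}\Big)\Big\}\tag{1}$$

examples, provided this is at most a small constant times $n$.

**One number is enough.** Divergence targets have the same rate as output targets, whatever the number of classes. Loss targets share this rate when $\kappa\ge N$. When $\kappa<N$, their risk can be larger by a factor of order $(N/\kappa)^2$.

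**The missing targets cube the error.** Suppose $\kappa\ge N^2$ and $N\sqrt d\le m\le N^4/d$. The optimal risk has order $(N\sqrt d/m)^{2/3}$ without targets and $(N\sqrt d/m)^2$ with exact loss targets.

**Accuracy trades linearly against data.** When $\varepsilon\le\rho\le1$ and the last term of (1) is smallest, the number of examples needed is proportional to the datamodel's error. Improving $\rho$ below $\varepsilon$ does not change the order. Targets with $\rho\ge1$ are worth no more than having none.

**Even a perfect oracle has limits.** Reaching a small constant risk takes order $\min\{\kappa,N^2,N\sqrt d\}$ examples with or without targets. When $m\le d$, no target improves the worst-case rate. The exponential convergence in [GRP+24, Theorem 2] is consistent with this, because its exponent depends on the smallest nonzero eigenvalue of the data covariance.

## 4 Scalar Matching: unlearning from one number per example

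### 4.1 Motivation

Regression onto targets has two drawbacks. First, $(\ell_i(\theta)-t_i)^2$ need not be convex. Second, regression believes its targets. If the predicted logits are those of a wrong model $\theta'$ and the sampled inputs span $\mathbb R^d$, exact matching returns $\theta'$ however many examples it uses.

The objective $\ell_i+h|\ell_i-t_i|$, with $0<h\le1$, avoids both. It is convex, and it weights an example by $1+h$ above its target and by $1-h$ below. Wrong targets distort it only in proportion to $h$.

### 4.2 The algorithm

We state the algorithm for any objective $F=\frac1n\sum_if_i+\Omega$, where $\Omega$ is a known quadratic with Hessian $\lambda I$. The $f_i$ are convex and $\Gamma$-Lipschitz on a domain $\Theta$, which is either $\mathbb R^d$ or a closed ball.

> **Algorithm 1: Scalar Matching**
>
> **Input:** targets $t_i$, weight $h\in(0,1]$, expected sample size $M$.
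>
> 1. Draw a multiset $I$ of $\mathrm{Poisson}(M)$ independent uniform indices from $\{1,\dots,n\}$.
> 2. Set $\beta=h^2M\lambda/(300\Gamma^2)$ and
> $$V_I(\theta)=\beta\Big[M\Omega(\theta)+\sum_{i\in I}\big(f_i(\theta)+h|f_i(\theta)-t_i|\big)\Big].$$
> 3. Return the mean $\bar\theta_I$ of the distribution $\mu_I\propto e^{-V_I}$ on $\Theta$.

The distribution $\mu_I$ is log-concave, so its mean can be approximated by polynomial-time sampling [LV07].

**Theorem 2 (Proof in Appendix B.1).** *For all targets and every $\theta^\circ\in\Theta$,*

$$\mathbb EF(\bar\theta_I)\le F(\theta^\circ)+\frac hn\sum_{i=1}^n|f_i(\theta^\circ)-t_i|+\frac{300\,\Gamma^2d}{\lambda h^2M^2}.$$

Adding an example to the sample lowers its own average loss. At this temperature, the decrease is small enough that the matching penalty pays for it. The penalized training loss therefore bounds the held-out loss, example by example.

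### 4.3 Applying it to unlearning

For loss targets, take $f_i=\ell_i$ and $\Gamma=G=N\lambda D$. For divergence targets, take $f_i=b_i$ and use the identity

$$F(\theta)=\frac1n\sum_{i=1}^n b_i(\theta)+\underbrace{F(\theta_{\rm full})+\langle g,\theta-\theta_{\rm full}\rangle+\frac\lambda2\|\theta-\theta_{\rm full}\|^2}_{\Omega(\theta)} .\tag{2}$$

The unknown constant $F(\theta_{\rm full})$ does not affect the algorithm. On the ball of radius $D$ about $\theta_{\rm full}$, each $b_i$ has Lipschitz constant at most $\min\{2G,LD\}\le2K\lambda D$. This is why divergence targets replace $N$ by $K$.

The algorithm also adapts to overparameterized models whose data covariance has a decaying spectrum.

**Proposition 3 (Proof in Appendix B.2).** *For $f_i=\ell_i$, $\Gamma=G$ and $\Theta=\mathbb R^d$, Theorem 2 holds with $d$ replaced by*

$$\min_P\Big\{\operatorname{rank}P+\frac Mn\sum_{i=1}^n\|X_i(I-P)\|_{\rm F}\Big\},$$

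*where $P$ ranges over orthogonal projections.*

For example, suppose the $j$th eigenvalue of $\frac1n\sum_iX_i^\top X_i$ is at most $j^{-p}$, with $p>1$. Projecting onto the top $\lceil M^{2/(p+1)}\rceil$ eigenvectors shows that exact loss targets give risk $O_p(N^2M^{-2p/(p+1)})$ in every dimension.

## 5 Understanding the limits of targets

A hard instance must hide $\theta_*$ from the sample, the targets, and $\theta_{\rm full}$ itself. We place two opposing groups of examples on each of many coordinates. *Linear* examples push the coordinate in a secret direction. *Gate* examples push back equally hard, so the trained model reveals nothing. Deleting the forget set switches all the gates off, and the secret directions appear in $\theta_*$.

A push can be hidden in two ways. If it comes from rare examples, the unlearner usually misses them, and even exact targets cannot help. This gives the term $u^2$. A stronger push can be hidden as a slight imbalance among many conflicting examples. Accurate targets would reveal the majority, so the minority's targets must be wrong. This gives the term $(u\rho)^{2/3}$.

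## 6 Conclusion and Discussion

For regularized convex learning, one well-chosen number per example has the same minimax value as every logit. Theorem 1 says how that value depends on accuracy. Several questions remain.

**Predicting divergences.** We take the targets and a bound on their error as given. Whether practical attribution methods can predict the divergence directly, to the required accuracy, is an empirical question.

**Other resources and metrics.** Our lower bound concerns risk and parameter distance under Definition 2. It does not cover stored Hessians or other precomputed summaries, and it is not a lower bound on KLoM.

**Beyond the convex worst case.** We do not know whether Proposition 3 is sharp. Our upper bounds rely on convexity and do not cover end-to-end training of deep networks.

## A Related work

**The complexity of unlearning.** [GRP+24] compares exact Oracle Matching with particular gradient methods for ridge regression. [VLNS25] proves bounds for first-order unlearning without the forget set. [XZL26] studies statistical estimation from a retain subsample. The idea behind (2), using the forget gradient as the anchor for variance reduction [JZ13], appears in [VLS+26]. To our knowledge, no earlier work determines the minimax value of predicted losses or logits.

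**Optimization with known losses.** The idealized stochastic Polyak method uses each example's loss at the optimum, and [GGL+25] applies it to distillation. The role of $\sqrt d$ in related online problems appears in nested convex body chasing [BKL+20] and inverse optimization [Sak26a, GGL+26]. Sakaue [Sak26b] proves optimal small-loss regret bounds for convex Lipschitz losses.

Theorem 2 is a batch counterpart of these results for strongly convex objectives and signed residuals. We expect that a similar bound could be derived from [Sak26b], and we do not claim the $\sqrt d$ phenomenon as new. Our contributions are the characterization in Theorem 1 and a direct estimator that attains its target-dependent term.

**Techniques.** Penalizing dispersion to improve generalization is the idea of variance regularization [DN19]. The stability of strongly log-concave Gibbs distributions is used for privacy in [GLL22]. The two dimension-free bounds in Appendix B.3 adapt the standard stability arguments of [BE02, SST10].

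## B Proofs

We use two published facts.

- **Poincaré inequality [BL76].** Suppose $\mu\propto e^{-V}$ on a convex set and $V$ is $\alpha$-strongly convex. Then $\operatorname{Var}_\mu r\le\alpha^{-1}\mathbb E_\mu\|\nabla r\|^2$ for locally Lipschitz $r\in L^2(\mu)$.
- **Density bound [LV07, Lemma 5.5].** A log-concave density on $\mathbb R$ with standard deviation $s$ is bounded by $1/s$.

Write $I-i$ for $I$ with one copy of $i$ removed. Since $j\Pr(|I|=j)=M\Pr(|I|=j-1)$, every integrable $H$ satisfies the Mecke identity

$$\mathbb E\sum_{i\in I}H(i,I-i)=\frac Mn\sum_{i=1}^n\mathbb EH(i,I).\tag{3}$$

### B.1 Proof of Theorem 2

Let $\psi(x)=x+h|x|$. This function is convex, nondecreasing, positively homogeneous and 2-Lipschitz. In particular, $V_I$ is $\alpha$-strongly convex for $\alpha=\beta M\lambda$.

**Lemma 4.** *Let $\mu_0$ have an $\alpha$-strongly convex potential on $\Theta$ and mean $\bar\theta_0$. Let $f$ be convex with Lipschitz constant at most $h\sqrt{\alpha/300}$, and let $\mu\propto e^{-\psi(f)}\mu_0$. Then $f(\bar\theta_0)\le\mathbb E_\mu\psi(f)$.*

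*Proof.* Unmarked expectations and norms are under $\mu_0$. Let $r=d\mu/d\mu_0$. Since $\|\nabla r\|^2\le\alpha h^2r^2/75$, the Poincaré inequality gives $\operatorname{Var}r\le\frac{h^2}{75}(1+\operatorname{Var}r)$. Hence

$$\|r-1\|_2\le h/\sqrt{74}.$$

Let $Z=a+Y\le f$ be a tangent to $f$ at $\bar\theta_0$. Thus $a=f(\bar\theta_0)$, and $Y$ is affine with mean zero. The law of $Z$ is log-concave. Let $s$ be its standard deviation. If $s>0$, the density bound gives

$$\|Z\|_1\ge\int_0^{s/2}(1-2x/s)\,dx=s/4 .$$

Also $\|Z\|_1\ge|a|$. So in all cases $\|Y\|_2\le\|Z\|_2\le\sqrt{17}\,\|Z\|_1$. By monotonicity of $\psi$ and Cauchy–Schwarz,

$$\begin{aligned}
\mathbb E_\mu\psi(f)-a&\ge\mathbb E\big[r(Y+h|Z|)\big]\\
&=h\|Z\|_1+\mathbb E\big[(r-1)(Y+h|Z|)\big]\\
&\ge h\|Z\|_1\big(1-2\sqrt{17/74}\big)\ \ge\ 0.\qquad\square
\end{aligned}$$

**Lemma 5 (cf. [Fra97]).** *If $V$ is convex and $\mu\propto e^{-V}$ on $\Theta$, then $\mathbb E_\mu V\le V(\theta^\circ)+d$ for all $\theta^\circ\in\Theta$.*

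*Proof.* For $t\in(0,1)$, the map $\theta\mapsto(1-t)\theta^\circ+t\theta$ sends $\Theta$ into itself. By convexity,

$$\int_\Theta e^{-V}\ge t^de^{-(1-t)V(\theta^\circ)}\int_\Theta e^{-tV}.$$

Thus $\mathbb E_\mu e^{(1-t)(V-V(\theta^\circ))}\le t^{-d}$. Apply Jensen's inequality and let $t\to1$. $\square$

For each $i\in I$, apply Lemma 4 with $\mu_0=\mu_{I-i}$ and $f=\beta(f_i-t_i)$. The hypothesis holds because $\beta^2\Gamma^2=h^2\alpha/300$, and the tilted measure is $\mu_I$. We obtain

$$f_i(\bar\theta_{I-i})\le\mathbb E_{\mu_I}\big[f_i+h|f_i-t_i|\big].$$

Write $V_I=\beta M\Omega+W$. Sum over $i\in I$, then apply Jensen's inequality to $\Omega$ and Lemma 5 to $V_I$:

$$\beta M\Omega(\bar\theta_I)+\beta\sum_{i\in I}f_i(\bar\theta_{I-i})\ \le\ \beta M\Omega(\bar\theta_I)+\mathbb E_{\mu_I}W\ \le\ V_I(\theta^\circ)+d.\tag{4}$$

By (3), the left side has expectation $\beta M\,\mathbb EF(\bar\theta_I)$. The right side has expectation

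$$\beta M\Big(F(\theta^\circ)+\frac hn\sum_i|f_i(\theta^\circ)-t_i|\Big)+d .$$

Dividing by $\beta M$ proves the theorem. $\square$

### B.2 Proof of Proposition 3

We improve the second inequality of (4). Fix $P$ and let $Q$ be the complementary projection. Write $\mu=\mu_I$ and $\bar\theta=\bar\theta_I$, and define

$$v(\theta)=\bar\theta-\theta^\circ+P(\theta-\bar\theta)=\theta-\theta^\circ-Q(\theta-\bar\theta).$$

Integration by parts gives $\mathbb E_\mu\langle\nabla V_I,v\rangle=\operatorname{div}v=\operatorname{rank}P$. The first expression for $v$ gives

$$\mathbb E_\mu\langle\nabla\Omega,v\rangle=\langle\nabla\Omega(\bar\theta),\bar\theta-\theta^\circ\rangle+\lambda\mathbb E_\mu\|P(\theta-\bar\theta)\|^2\ge\Omega(\bar\theta)-\Omega(\theta^\circ).$$

The second expression and convexity of $W$ give

$$\mathbb E_\mu\langle\nabla W,v\rangle\ge\mathbb E_\mu W-W(\theta^\circ)-2\beta G\sum_{i\in I}\mathbb E_\mu\|X_iQ(\theta-\bar\theta)\|.$$

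By Poincaré, the covariance of $\mu$ has operator norm at most $1/\alpha$. Since $2\beta G\le\sqrt\alpha$, inequality (4) therefore holds with $d$ replaced by $\operatorname{rank}P+\sum_{i\in I}\|X_iQ\|_{\rm F}$. Take expectations as before. $\square$

### B.3 Proof of Theorem 1: upper bound

We attain each of the four terms of $R$, and the unlearner runs the method for the smallest.

Take $M=m/2$, and return $\theta_{\rm full}$ if $|I|>m$. This event has probability at most $(e/4)^{m/2}=O(m^{-2})$. Excess risk is nonnegative and $R\ge m^{-2}$, so the cutoff adds only $O(R)$. We ignore it below.

**The term $1$.** Return $\theta_{\rm full}$.

**The term $N^2/m$.** Let $\theta_I$ minimize $\frac{M\lambda}2\|\theta\|^2+\sum_{i\in I}\ell_i(\theta)$. Strong convexity gives $\|\theta_{I-i}-\theta_I\|\le G/(M\lambda)$, so

$$\ell_i(\theta_{I-i})\le\ell_i(\theta_I)+G^2/(M\lambda).$$

Sum over $i\in I$, compare the minimized objective with its value at $\theta_*$, and apply (3). This gives $\mathbb EF(\theta_I)\le F(\theta_*)+G^2/(M\lambda)$, which is risk at most $N^2/M$.

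**The term $\kappa/m$.** By (2) and $F(\theta_*)\le F(\theta_{\rm full})$,

$$\frac1n\sum_ib_i(\theta_*)\le\frac{\|g\|^2}{2\lambda}\le\frac{\lambda D^2}2.\tag{5}$$

If $M<5\kappa$, doing nothing suffices. Otherwise let $w=1+5\kappa/M\le2$, and let $\theta_I$ minimize $M\Omega+w\sum_{i\in I}b_i$ over $\mathbb R^d$, with $\Omega$ as in (2). Then $\|\theta_{I-i}-\theta_I\|\le w\|\nabla b_i(\theta_I)\|/(M\lambda)$. Since $b_i$ is nonnegative and $L$-smooth, $\|\nabla b_i\|^2\le2Lb_i$. Smoothness now gives

$$b_i(\theta_{I-i})\le(1+w\kappa/M)^2\,b_i(\theta_I)\le w\,b_i(\theta_I).$$

Summing and applying (3) and (5) bounds the risk by $(w-1)/2=5\kappa/(2M)$.

**The last term.** Let $\Theta$ be the ball of radius $D$ about $\theta_{\rm full}$.

First convert output targets to divergence targets. Project $z_i$ onto the ball of radius $D$ about $X_i\theta_{\rm full}$, which contains $X_i\theta_*$. Then evaluate $b_i$, viewed as a function of the outputs, at the projected point. This function is $2K\lambda D$-Lipschitz on that ball, so the resulting targets have error at most $2\rho$.

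For each kind of target, Section 4.3 now gives $\Gamma\le2\Lambda\lambda D$. Theorem 2 with $\theta^\circ=\theta_*$ bounds the risk by $O(h\rho+u^2/h^2)$. For $\rho\le1$, take $h=\min\{1,(u^2/\rho)^{1/3}\}$ to obtain $O(u^2+(u\rho)^{2/3})$.

For $\rho>1$, discard the targets and use the divergence targets $t_i=0$. By (5), these have error at most $1/2$. Since $K\le\Lambda$, the risk is $O(u^2+u^{2/3})$. $\square$

### B.4 Proof of Theorem 1: lower bound

Rescale so that $\lambda=D=1$, which gives $G=N$ and $L=\kappa$. We may assume $\rho\le1$, since increasing $\rho$ enlarges the class of instances.

**Parameters.** Let $c_0=2^{-13}$ and $c_1=2^{-34}$, and set

$$\nu=\Big\lfloor\frac{c_0n}m\Big\rfloor,\qquad\omega=\frac{2\nu}n\in\Big[\frac{c_0}m,\frac{2c_0}m\Big],\qquad q=\min\{d-1,m\},\qquad\varepsilon=c_1R,\qquad a=\sqrt{\varepsilon/q}.$$

Further, let

$$x=\frac{8a}{\omega K},\qquad x'=\frac{8a}{\omega\Lambda},\qquad s=\lceil x\rceil,\qquad s'=\lceil x'\rceil\le s,$$

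$$\gamma=\frac a{\omega s}\le\frac K8,\qquad\gamma'=\frac a{\omega s'}\le\frac\Lambda8,\qquad\delta=\min\Big\{1,\frac1{2qas}\Big\}.$$

Write $v=\Lambda\sqrt q/m$ and $v_K=K\sqrt q/m$. Then $x\le8\sqrt\varepsilon/(c_0v_K)$ and $x'\le8\sqrt\varepsilon/(c_0v)$. We need three bounds:

$$R\le K^2/m,\qquad R\le2v^2+2(v\rho)^{2/3},\qquad R^{3/2}\le8v_K.\tag{6}$$

- The first holds because $\min\{\kappa,N^2\}\le K^2$.
- For the second, if $q=d-1$ then $u\le\sqrt2\,v$. If $q=m$ then $v^2\ge K^2/m\ge R$.
- For the third, if $K=\kappa$ then $R^{3/2}\le R\le\kappa/m\le v_K$. If $K=N$ then $v_K=v$, and the second bound together with $R\le1$ gives $R\le4v^{2/3}$.

Substituting the constants gives

$$2q\omega s^2\le4q\omega+\frac{256\varepsilon}{\omega K^2}\le1,\qquad\frac{16\varepsilon}\omega\le\kappa,\qquad8\varepsilon s\le8c_1+\frac{512c_1^{3/2}}{c_0}\le1.\tag{7}$$

The last inequality and $a\le1/4$ imply $a\le\delta/4$.

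**Instances.** Index the coordinates of $\theta$ from $0$. Let $\phi$ vanish on $(-\infty,\delta/4]$. Let its derivative rise linearly to $\gamma$ on $[\delta/4,\delta/2]$ and equal $\gamma$ thereafter.

Fix $\sigma\in\{\pm1\}^q$. For each $j\in\{1,\dots,q\}$ and sign $\iota\in\{\pm1\}$, the retain set contains:

- $\nu(s^2+\iota\sigma_js)$ gates with loss $\phi(\delta\theta_0+\iota\theta_j)$ and input $(\delta e_0+\iota e_j)^\top/\sqrt2$;
- $\nu(s'^2+\iota\sigma_js')$ linear examples with loss $-\iota\gamma'\theta_j$ and input $\iota e_j^\top$.

By (7), these number at most $2q\omega s^2n\le n$. Fill the remaining places with examples having zero input and zero loss. Each forget example has input $e_0^\top$ and loss $-N(\frac12+qas\delta)\theta_0$.

Every loss is convex and $N$-Lipschitz in its output. A gate has smoothness $8\gamma/\delta=\max\{8\gamma,16\varepsilon/\omega\}\le\kappa$. So the instances are admissible.

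**Trained and retrained models.** At $\theta=e_0/2$, every gate has $\phi'=\gamma$. In coordinate $j\in\{1,\dots,q\}$, the gates contribute $\omega s\gamma\sigma_j=a\sigma_j$ to the gradient, and the linear examples contribute $-a\sigma_j$. In coordinate $0$, the gates contribute $qas\delta$ and the regularizer contributes $1/2$. The forget set cancels both.

At $\theta=a\sum_j\sigma_je_j$, every gate is flat because $a\le\delta/4$, and the regularizer cancels the linear examples. Hence

$$\theta_{\rm full}=e_0/2,\qquad\theta_*=a\sum_{j=1}^q\sigma_je_j .$$

The trained model, the forget set and its exact targets do not depend on $\sigma$.

**Targets.** Give each example with labels $(j,\iota)$ the target that would be exact if $\sigma_j=\iota$. This rule does not depend on $\sigma$, and it errs only on the minority $\iota=-\sigma_j$. In the normalization of Definition 1, the errors are as follows.

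- *Losses.* Gates have loss zero under either sign. Minority linear examples are off by $2\gamma'a$, so the error is $\varepsilon(s'-1)$.
- *Divergences.* Here $s=s'$. Linear examples have divergence zero. Minority gates are off by $2\gamma a$, so the error is $\varepsilon(s-1)$.
- *Outputs.* Again $s=s'$. Each minority example is off by at most $2a$, so the error is at most $2Kq\omega s(s-1)a$. If $s>1$ then $s\le2x$, so this is at most $32\varepsilon(s-1)$.

In every case the error is at most $32\varepsilon(s'-1)$. If $R\le4v^2$, then $x'\le16\sqrt{c_1}/c_0=1$ and the error is zero. Otherwise (6) gives $R\le4(v\rho)^{2/3}$, and the error is at most

$$32\varepsilon x'\le2048\,c_1^{3/2}\rho/c_0\le\rho .$$

**Indistinguishability.** Store the retain set in uniformly random order. Whichever positions the unlearner reads, its view can be simulated from $m$ examples drawn without replacement.

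Consider instead keeping each example independently with probability $p=8m/n$. Then $p\le1/2$ and $\nu p\le2^{-10}$. The counts of the example types in this subsample are independent binomials. Flipping $\sigma_j$ changes four of them. Each changes between $\mathrm{Bin}(B,p)$ and $\mathrm{Bin}(B+2\nu r,p)$, where $r\in\{s,s'\}$ and $B=\nu(r^2-r)$.

By unimodality, shifting a binomial by one moves it in total variation by its largest atom. The two laws are therefore within $2\nu rp$ times the largest atom of $\mathrm{Bin}(B,p)$. For $r=1$, this is $2\nu p$. For $r\ge2$, the variance is $\zeta^2\ge\nu pr^2/4$, and Fourier inversion bounds every atom by

$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\zeta^2\sin^2(t/2)}\,dt\le\frac1\zeta .$$

In both cases the distance is at most $4\sqrt{\nu p}\le1/8$. So flipping $\sigma_j$ changes the joint law of the counts by at most $1/2$.

By Chebyshev's inequality, the subsample has at least $m$ elements with probability at least $5/6$. This probability does not depend on $\sigma$, so the conditional laws are within $3/5$. Drawing $m$ elements of the conditioned subsample in random order produces a uniform sample without replacement from the retain set. Thus flipping $\sigma_j$ changes the law of $\hat\theta$ by at most $3/5$.

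**Conclusion.** We finish with Assouad's argument. Pair sign vectors that differ only in coordinate $j$, and use $(y-a)^2+(y+a)^2\ge2a^2$. For uniform $\sigma$, this gives $\mathbb E(\hat\theta_j-a\sigma_j)^2\ge\frac25a^2$. Summing over $j$, some sign vector and ordering satisfy

$$\mathbb E\|\hat\theta-\theta_*\|^2\ge\tfrac25\,c_1R .$$

The risk on this instance is at least $c_1R/5$. Since $\mathbb E\|\hat\theta-\theta_*\|^2/D^2\le2\operatorname{risk}(\hat\theta)$, Appendix B.3 supplies the matching upper bound for both error measures. $\square$
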